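# Worst-Case Limits of Graded Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the graded learning scheme of Fleuret and Geman can be improved. Its ideal classifier counts all the "ρ-decomposable" arrangements of $d$ binary tests; its working detector keeps a few, found from training examples. We prove three worst-case lower bounds, for any fixed correlation thresholds $0<\rho'<\rho<1$.

First, there are object classes which the decomposable arrangements of size $k$ separate almost perfectly from sparse independent noise, while every monotone detector with a small false negative rate either has size $d^{\Omega(k)}$ or accepts almost all the noise. Second, under randomized reductions, it is NP-hard to tell whether all $d$ tests form one $\rho$-decomposable arrangement or no $\rho'$-decomposable arrangement reaches size $d^{0.01}$. Third, for tests with probabilities in $[1/3,1/2]$, large $k$ and $d\ge16k$, finding a $\rho'$-decomposable arrangement of size $k$ when a $\rho$-decomposable one exists takes $\Theta(k^{1+\log_2(1/\rho)}\log(d/k))$ examples.

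## 1 Introduction

Given an object class on which local features are correlated, we wish to know what it costs to turn the correlations into a detector. Fleuret and Geman [9] proposed to do this with conjunctions of binary tests that split into two correlated halves, each of which splits in the same way. They proved that such a conjunction remains fairly likely on the object: its probability decays only polynomially with its size. Their *model classifier* counts all these conjunctions. Their learning algorithm approximates it by retaining a fixed number of each size.

Three hopes underlie this approximation: that a few arrangements can stand in for all of them, that large arrangements can be found by assembling small ones, and that few examples are needed. We show that the first two fail in the worst case, the second under standard complexity assumptions. For the third, we determine the number of examples needed to find an arrangement, up to a constant factor.

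None of the results depends on correlations that sit just at the threshold. We may promise arrangements decomposable at level $.99$ and accept any that are decomposable at level $.01$.

The main contribution is an object class whose large decomposable arrangements encode near-solutions of a constraint problem. It rests on a peculiarity of the definition: an arrangement can fail to be decomposable because its halves are *too likely*. We use this to force an arrangement to address nearly every constraint, and to do so consistently. The construction gives both the bound on detector size and the hardness of search. The bound on the training set comes from a second, simpler example.

## 2 Learning Conjunctions in Stages

Arrangements of edges were used for detection in [3]. Decomposability was introduced in [9] and developed into a full face detector in [10]. Bottom-up composition also appears in later vision systems, for example [21]. Layerwise learning is known to succeed in certain generative models whose tree is given in advance [17]. Here the tree must be discovered, and we know of no earlier lower bound on the cost of finding or using decomposable arrangements.

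The closest results concern conjunctions which are merely frequent. Finding a large one is NP-hard [11], and the associated biclique problem has been studied in depth [5], [14]. Sample sizes for estimating frequencies are given in [18], and information-theoretic lower bounds for a different compositional model in [20]. Frequency alone does not explain our hardness results. In our NP-hard instances, every arrangement has probability bounded below by a constant.

We borrow several techniques. Labelling tests by local assignments follows [7]. Section 5.3 uses the approximation method of Razborov [16] and Alon and Boppana [1], with Rossman's closure under a random background [19]. Its counting lemma adapts the robust sunflower and spreadness arguments of [2], [4], [19]. Exponential monotone lower bounds as such are classical. What is new there is that the model classifier performs such a hard task.

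## 3 Statistical Framework

There are $d$ binary tests $X_1,\dots,X_d$. We take their supports to be disjoint, so that every subset is an admissible arrangement and any joint law can be realized. An image is identified with the set of tests which are on. For an *arrangement* $A\subset\{1,\dots,d\}$, put $X_A=\prod_{i\in A}X_i$ and abbreviate $P(X_A=1)$ to $P(A)$. We call $P$ *regular* if each test is on with probability in $[1/3,1/2]$.

**Definition** [9]: *A single test is $\rho$-decomposable. A larger arrangement is $\rho$-decomposable if it is the disjoint union of $\rho$-decomposable arrangements $B,C$ whose sizes differ by at most one and for which $\operatorname{corr}(X_B,X_C)\ge\rho$.*

We write "$\rho$da" for such an arrangement, and call the sets in its splitting tree *cells*. Throughout, $0<\rho'<\rho<1$ are fixed and $\gamma=\log_2(1/\rho)$. All constants may depend on $\rho$ and $\rho'$.

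Objects have law $P_1$ and backgrounds have law $P_0$. A detector $f$ has error rates $\alpha(f)=P_1(f=0)$ and $\beta(f)=P_0(f=1)$. Let $Z_j$ count the $\rho$da's of size $j$ present in the image, correlations being computed under $P_1$. Size $j$ *covers* if $P_1(Z_j\ge1)=1$. If $K$ is the largest size that covers, the model classifier is

$$f_\rho=\prod_{j\le K}1_{\{Z_j\ge c_j\}},\qquad c_j=\max\{c:P_1(Z_j\ge c)=1\}.$$

Thus $\alpha(f_\rho)=0$, and every accepted image contains a $\rho$da of size $K$.

It is convenient to replace correlation by a ratio. For arrangements $B,C$ with probabilities in $(0,1)$, put

$$z=\sqrt{P(B)P(C)},\qquad \kappa=P(B\cup C)/z,$$

so that

$$\operatorname{corr}(X_B,X_C)=\frac{\kappa-z}{\sqrt{(1-P(B))(1-P(C))}}.\tag{1}$$

**LEMMA 1:** *The correlation is at most $\kappa$. It is at least $\rho$ if $\kappa\ge\rho+(1-\rho)z$, and in particular if $P$ is regular and $\kappa\ge(1+\rho)/2$.*

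**Proof:** Let $p_{ij}=P(X_B=i,X_C=j)$. The covariance is $p_{11}p_{00}-p_{10}p_{01}\le p_{11}p_{00}$, and $p_{00}$ is at most the denominator in (1). This gives the first claim. The second holds because that denominator is at most $1-z$. ∎

Since $|B||C|\le|B\cup C|^2/4$, induction recovers the likelihood bound of [9]. For regular $P$ and any $\rho$da $A$,

$$P(A)\ge\tfrac13|A|^{-\gamma}.\tag{2}$$

## 4 An Object Class Built on a Graph

### 4.1 Labelled Tests

Take a graph with edges numbered $1,\dots,m$. Parallel edges are allowed, but loops and isolated vertices are not. Each test has a *label*, consisting of an edge and a value from a finite alphabet for each of its two ends. Many tests may have the same label.

An *assignment* $\sigma$ gives a value to every vertex. A *run* is a sequence of distinct tests which all agree with one assignment and whose edges are consecutive modulo $m$. Any segment of a run is a run.

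For an arrangement $B$, let $h(B)$ be the fraction of edges on which $B$ has no test. Let $\ell_x(B)$ be the number of different values that its tests give to vertex $x$, and put

$$\varphi(B)=\sum_x\pi(x)\,2^{-\ell_x(B)},\qquad \pi(x)=\frac{\deg x}{2m}.$$

Every run has $\varphi\ge1/2$. A run of length at least $m$ has $h=0$ and $\varphi=1/2$.

### 4.2 The Distribution

Fix $0<\varepsilon<1$ and define, in this order,

$$\eta=\frac{1-\rho}{50},\quad a=\frac\eta2,\quad g(y)=(1+y)^{-a},\quad T=2\ln\frac5{\rho'},\quad \delta=\eta\varepsilon e^{-2T}.$$

Choose an integer $L$ with $(1-\varepsilon)^L\le\eta e^{-2T}/(6T)$. Then define $\tau,\iota,\mu,C_0$ by

$$2\tau^a=\eta\delta2^{-L},\qquad \iota=e^{-2T}g(2T/\tau),\qquad \mu=\tfrac25\eta\iota,\qquad C_0=T/\tau.$$

These constants do not depend on the graph, the alphabet or the tests. We have $\delta,\tau,\iota\le\eta$ and $g(3y)\ge(1-\eta)g(y)$. Since $1+2T/\tau\le3T/\tau$, we also have

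$$\delta2^{-L}(1-\varepsilon)^L\le\frac{e^{-2T}\tau^a}{3T}\le\iota.\tag{3}$$

Fix an integer $k\ge C_0m$ and measure size by $y(B)=T|B|/k$. To *erase at rate $r$* is to turn off each test independently with probability $1-e^{-rT/k}$. An arrangement $B$ survives this with probability $e^{-ry(B)}$. Let $\Gamma$ be a gamma variable of shape $a$ and scale 1, so that $Ee^{-\Gamma y}=g(y)$.

To draw from the law $P^\circ$, begin with all tests on and perform one of the following operations.

- With probability $2/5$, erase at rate $1+\Gamma/\tau$.
- With probability $2\eta/5$, erase at rate 1 and turn off all tests on one uniformly chosen edge.
- With probability $2\delta/5$, erase at rate $\Gamma$. Then, $L$ times independently, draw a vertex $x$ from $\pi$ and a uniform subset of the alphabet, and turn off all tests giving $x$ a value in that subset.
- With probability $2\iota/5$, do nothing.
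- With the remaining probability, turn everything off.

For nonempty $B$, writing $y=y(B)$, we obtain $\frac52P^\circ(B)=W(B)+V(B)+\iota$, where

$$W(B)=e^{-y}\big(g(y/\tau)+\eta h(B)\big),\qquad V(B)=\delta\,g(y)\,\varphi(B)^L.$$

The term $W$ falls steeply near size $k$, so a decomposable arrangement can pass that size only if $V$ has taken over. Missing many edges makes $W$ too large for this to happen. Giving many vertices several values makes $V$ too small.

### 4.3 The Decomposable Arrangements

**PROPOSITION:** *There is a constant $C_1$, depending only on $\varepsilon,\rho,\rho'$, such that the following hold for every law $P$ with $\max_B|P(B)-P^\circ(B)|\le\mu$.*

*(i) $P$ is regular, and $P(B)\ge\mu$ for all $B$.*

*(ii) Every run is $\rho$-decomposable.*

*(iii) Any two disjoint arrangements of size at least $C_1k$ have correlation at least $\rho$.*

*(iv) If $A$ is $\rho'$-decomposable and $|A|\ge k$, there is an assignment $\sigma$ such that, on more than $(1-9\varepsilon)m$ edges, $A$ has a test agreeing with $\sigma$.*

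**Proof:** Let $Q=\frac52P$. On nonempty arrangements, $Q$ is within $\eta\iota$ of $W+V+\iota$. In particular $Q\ge W$ and $Q\ge(1-\eta)\iota$. Put $D(y)=e^{-y}g(y/\tau)$. If $|B|\le m$, then $y(B)\le\tau$ and so $D(y(B))\ge(1-\eta)^2$.

*(i)* A single test has $5/6\le(1-\eta)^2\le Q\le1+4\eta\le5/4$. Also $\frac25(1-\eta)\iota\ge\mu$.

*(ii)* Consider the decreasing function

$$R(y)=D(y)+\delta2^{-L}g(y)+\iota.$$

We have $D(3y)\ge(1-\eta)e^{-2y}D(y)\ge(1-\eta)D(y)-2yD(y)$. Using $(1+y)e^{-y}\le1$,

$$2yD(y)\le2\tau^ay^{1-a}e^{-y}\le2\tau^ag(y)=\eta\delta2^{-L}g(y).$$

Consequently

$$R(3y)\ge(1-2\eta)R(y).\tag{4}$$

On a run of length at least $m$, the sum $W+V+\iota$ equals $R(y)$. On a shorter run it lies between $R(y)$ and $R(y)+2\eta$, and $R(y)\ge1/2$. So on every run,

$$(1-\eta)R(y)\le Q\le(1+5\eta)R(y).$$

Cut a run $A$ into two segments as evenly as possible. Each segment $B$ has $|A|\le3|B|$, so (4) gives $Q(A)\ge(1-8\eta)Q(B)$. Hence $\kappa\ge1-8\eta\ge(1+\rho)/2$. Apply Lemma 1 and induction.

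*(iii)* Choose $C_1$ so that $2e^{-y}+g(y)\le\eta\iota$ for $y\ge TC_1$. The two arrangements and their union then have $Q$ between $(1-\eta)\iota$ and $(1+2\eta)\iota$. Thus $\kappa\ge1-3\eta$, and Lemma 1 applies.

*(iv)* By repeatedly passing to the larger half, we may assume $k\le|A|<2k$. Then $T\le y(A)\le2T$ and $\iota\le W(A)$.

Let $B,C$ be the halves of $A$. Since $g$ decreases and $h$ decreases under inclusion,

$$W(A)\le e^{-y(C)}W(B),\qquad W(A)\le e^{-y(B)}W(C).$$

If $V(A)\le W(A)$, it follows that

$$Q(A)\le4W(A)\le4e^{-T/2}\sqrt{Q(B)Q(C)}.$$

Then $\kappa<\rho'$, contrary to Lemma 1. Therefore $V(A)>W(A)$.

This forces $h(A)<\varepsilon$, since otherwise $W(A)\ge\delta\ge V(A)$. It also forces $2\varphi(A)>1-\varepsilon$, since otherwise $V(A)\le\iota\le W(A)$ by (3).

Let $u_0$ and $u_2$ be the $\pi$-masses of the vertices with $\ell_x(A)=0$ and $\ell_x(A)\ge2$. Every edge at a vertex of the first kind is missed, so $u_0\le h(A)<\varepsilon$. Moreover,

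$$1-\varepsilon<2\varphi(A)\le1+u_0-u_2/2,$$

whence $u_2<4\varepsilon$. So fewer than $8\varepsilon m$ edges meet a vertex with several values, and fewer than $\varepsilon m$ are missed. Let $\sigma$ give each vertex with $\ell_x(A)=1$ its unique value. On every remaining edge, $A$ has a test agreeing with $\sigma$. ∎

### 4.4 Covering

We still need every object to contain a long run. Fix a set of labels and let $N=\lceil2/\mu\rceil$. Create $N$ *blocks*, each containing $M_0$ tests with each label. There are then $M=NM_0$ tests per label.

Define $P^+$ by drawing from $P^\circ$ and then turning on one uniformly chosen block. If $B$ was absent from the first image, at most one choice of block can make it present. Hence

$$0\le P^+(B)-P^\circ(B)\le1/N\le\mu/2.\tag{5}$$

Suppose some assignment agrees with a label on every edge. Then every block, and therefore every image drawn from $P^+$, contains runs of all lengths up to $mM_0$.

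## 5 The Size of the Classifier

A *monotone detector* is a circuit of two-input AND and OR gates applied to tests and constants. Its size is its number of nodes. The working detector of [9] is monotone: if it uses $t$ arrangements in all, its conjunctions and thresholded counts can be computed with $O(td+t^2)$ nodes. The next result therefore applies however those arrangements and thresholds are chosen.

**THEOREM 1:** *There are constants $c,C>0$ with the following property. Let $k\ge C$ and $0<p\le c$. There is a regular object law $P_1$ on $d\le(k/p)^C$ tests such that, against the background $P_0$ in which tests are on independently with probability $p$:*

*(a) For every $\rho_0\in[\rho',\rho]$, the model classifier $f_{\rho_0}$ has $\alpha=0$ and $\beta\le p^{ck}$. So does the disjunction of all $\rho$da's of size $k$.*

*(b) Every monotone detector of size at most $p^{-ck}$ with $\alpha\le c$ has $\beta\ge1-p^{ck}$.*

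For constant $p$ the size bound is exponential in $k$. For $p=1/k$ it is $d^{\Omega(k)}$. This is the right order of exponent, since the disjunction in (a) has size $d^{O(k)}$. The proof occupies the rest of this section.

### 5.1 Objects

Take $\varepsilon=1/18$, $M_0=\lceil4C_0\rceil$ and $\theta=1/(32M)$.

For a sufficiently large even constant $\Delta_0$ and all large $n$, there is a $\Delta_0$-regular graph on $n$ vertices whose nontrivial eigenvalues have modulus at most $\theta\Delta_0$; see [12]. Repeat every edge equally often, so that the degree $\Delta$ becomes the least multiple of $\Delta_0$ with $p^{-\Delta/8}\ge n^{16}$. There are $m=n\Delta/2$ edges. By the expander mixing lemma [12], a vertex set $U$ with $|U|\le\theta n$ contains at most

$$\tfrac12\Delta|U|\,(|U|/n+\theta)\le\theta\Delta|U|$$

edges.

Choose the largest $n$ with $C_0m\le k$. Since $\Delta=O(\log n)$ uniformly in $p\le1/2$, this $n$ tends to infinity with $k$. Increasing $n$ by one multiplies $m$ by at most four, so $k\le4C_0m\le mM_0$.

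Use an alphabet of size $q=\lceil p^{-\Delta/8}\rceil$ and all $q^2$ labels on each edge. We have $n^{16}\le q\le2n^{16}p^{-\Delta_0/8}$, so $d=mq^2M\le(k/p)^C$.

Let $I_\sigma$ be the image consisting of all tests which agree with $\sigma$. Under $P_1$, draw from $P^+$ with probability $1-\mu/2$, and otherwise take $I_\sigma$ for a uniform $\sigma$. By (5), the Proposition applies to $P_1$.

### 5.2 The Model Classifier

Every object contains a run of length $k$, so size $k$ covers at each level $\rho_0\le\rho$. The detectors in (a) therefore have $\alpha=0$, and accept only images containing a $\rho'$da of size at least $k$.

By (iv), such an image has tests agreeing with one assignment on more than half the edges. Under $P_0$, this has probability at most

$$q^n2^m(Mp)^{m/2}\le\big(4\sqrt M\,p^{1/4}\big)^m\le p^{m/8},$$

provided $p\le(4\sqrt M)^{-8}$. Since $m\ge k/(4C_0)$, this proves (a).

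### 5.3 Small Detectors

The *width* of an arrangement is the number of vertices its tests mention. Call an arrangement, possibly empty, *narrow* if it lies in some $I_\sigma$ and has width at most $\theta n$. Since $2^m\le p^{-m}\le q^{4n}$, there are at most $q^n2^{Mm}\le q^{(1+4M)n}$ narrow arrangements.

Put $\omega=\exp(-q^{1/4}/(2n))$. A monotone function $f$ is *closed* if it accepts every narrow $A$ for which $P_0(X_A=1,f=0)\le\omega$. Any monotone $f$ can be enlarged to a closed function $f^*$ by repeatedly replacing it with $f\vee X_A$ for an offending $A$. Each $A$ is used at most once, so

$$P_0(f^*\ne f)\le q^{(1+4M)n}\omega.\tag{6}$$

A *minterm* of $f$ is a minimal image that it accepts.

**LEMMA 2:** *If $f$ is closed, $\ell\ge1$ and $\sigma$ is uniform, then $I_\sigma$ contains a narrow minterm of $f$ of width $\ell$ with probability at most $q^{-\ell/8}$.*

**Proof:** Number the tests with each label from 1 to $M$, and call a pair (edge, number) a *slot*. A vertex set $U$ with $|U|\le\theta n$ contains at most $\Delta|U|/32$ slots. Hence

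$$p^{-\#\{\text{slots inside }U\}}\le q^{|U|/4}.\tag{7}$$

The *shape* of a narrow arrangement is its set of slots. By (7), there are at most $n^\ell q^{\ell/4}$ shapes of width $\ell$. A narrow arrangement of this width lies in $I_\sigma$ with probability $q^{-\ell}$. As $n\le q^{1/8}$, it suffices to show that each shape has at most $q^{\ell/2}$ minterms.

Fix a shape with vertex set $S$, and regard its minterms as a family $\mathcal F$ of assignments to $S$. Suppose $|\mathcal F|>q^{\ell/2}$. For $U\subset S$, let $t(U)$ count the slots of the shape inside $U$, and put

$$w(U)=q^{|U|/4}p^{-t(U)}\le q^{|U|/2}.$$

Choose $U_0\subset S$ and values on $U_0$ to maximize $|\mathcal F_0|\,w(U_0)$, where $\mathcal F_0$ consists of the members taking those values. The empty set scores $|\mathcal F|>w(S)$, so $U_0\ne S$ and $\mathcal F_0\ne\emptyset$. Each member of $\mathcal F_0$ is the disjoint union of a common core $A_0$, formed by its tests inside $U_0$, and a nonempty remainder.

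Let $U\subset S\setminus U_0$. By maximality, the fraction of $\mathcal F_0$ taking prescribed values on $U$ is at most

$$q^{-|U|/4}\,p^{\,t(U_0\cup U)-t(U_0)}.\tag{8}$$

If two members agree on exactly $U_0\cup U$, their remainders share exactly $t(U_0\cup U)-t(U_0)$ tests.

Let $\lambda$ be the expected number of remainders present under $P_0$. Let $\Xi$ be the sum, over ordered pairs of intersecting remainders (equal pairs included), of the probability that both are present. By (8),

$$\Xi/\lambda^2\le\sum_{U\ne\emptyset}q^{-|U|/4}\le(1+q^{-1/4})^n-1\le2nq^{-1/4}.$$

Janson's inequality [13, Theorem 2.18] states that no remainder is present with probability at most $\exp(-\lambda^2/\Xi)$, which is at most $\omega$. Hence $P_0(X_{A_0}=1,f=0)\le\omega$. Since $f$ is closed, it accepts $A_0$. This contradicts the minimality of the members of $\mathcal F_0$. ∎

Now let $f$ be a monotone detector of size $s\le q^{\theta n/16}/8$ with $\alpha(f)\le\mu/4$. It accepts at least half the images $I_\sigma$.

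Attach a closed function $\tilde f_v$ to each node $v$. At an input, take the closure of that input. At a gate, apply the gate to the functions attached to its children and take the closure.

Call $\sigma$ *good* if $I_\sigma$ contains no narrow minterm of width greater than $\theta n/2$ of any $\tilde f_v$, and no nonempty narrow minterm of $\tilde f_{\rm out}$. By Lemma 2, the fraction of $\sigma$ which are not good is at most

$$2s\,q^{-\theta n/16}+2q^{-1/8}<1/2.$$

Fix a good $\sigma$ with $f(I_\sigma)=1$.

We claim that whenever node $v$ of the original circuit accepts $I_\sigma$, the function $\tilde f_v$ has a minterm in $I_\sigma$ of width at most $\theta n/2$. By goodness, it is enough that $\tilde f_v$ accept some narrow subset of $I_\sigma$. At an input, use the test itself, or the empty set for the constant 1. At an OR gate, use the minterm of an accepting child. At an AND gate, use the union of the two children's minterms. The claim follows by induction.

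At the output, this minterm must be empty, so $\tilde f_{\rm out}\equiv1$. Summing (6) over the nodes gives

$$1-\beta(f)\le s\,q^{(1+4M)n}\omega\le q^{-4n}\le p^m.$$

The middle inequality holds for large $n$ because $\ln(1/\omega)\ge nq^{1/8}/2$. Finally, $q^{\theta n/16}\ge p^{-\theta m/64}$ and $m\ge k/(4C_0)$, which proves (b). ∎

## 6 The Search for Arrangements

We turn to the more modest task of finding a single large arrangement. The input is a training set, given as a binary matrix. Correlations and covering refer to its empirical measure, which we may require to be regular.

**THEOREM 2:** *Fix $0<\zeta<1$. There is a constant $c>0$ such that, under randomized reductions:*

*(a) It is NP-hard to distinguish the following two cases.*

- *The set of all $d$ tests is $\rho$-decomposable, and the $\rho$da's of each size $j\le cd$ cover the training set.*
- *No $\rho'$da has size $d^\zeta$ or more.*

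*(b) With parameter $k\le d^{1-\zeta}$, it is W[1]-hard to distinguish the following two cases.*

- *The $\rho$da's of each size $j\le d^{1-\zeta}$ cover the training set.*
- *No $\rho'$da has size $k$ or more.*

By (a), even deciding whether a given arrangement has a decomposition is hard; this check arises in Section 8.3 of [9]. A *proposed* decomposition is easy to verify. So by (b), no learner can always produce a $\rho'$-decomposition of size at least $k$ in the first case in time $F(k)\cdot\mathrm{poly}(\text{input})$, unless the clique problem has a randomized fixed-parameter algorithm.

**Proof:** By widening the gap, we may take $\rho,\rho'$ rational, so that the constants of Section 4 are computable.

In both parts, the training set consists of $O(d/\mu^2)$ independent draws from $P^+$. By Hoeffding's inequality and a union bound, with probability $.99$ all $2^d$ arrangement frequencies are within $\mu/2$ of their means. By (5), the Proposition then applies to the empirical measure. The sampling can be done in finite precision with total variation error $.01$, and every example contains a whole block.

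*(a)* Petrank [15] proved that, for some $\varepsilon_0>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\varepsilon_0$ of the edges monochromatic. Use such a graph, with $\varepsilon=\varepsilon_0/9$ and $k=\lceil C_0m\rceil$. The labels on each edge are the six ordered pairs of distinct colors.

Let $j=\lceil C_1k\rceil$, and let $J$ be the least power of two with $J\ge k^{1/\zeta}$ and $J/6\ge mN+2j+1$. Choose $M_0$ so that

$$j(J/6+1)\le mNM_0\le(j+1)(J/6-1).\tag{9}$$

This is possible because the interval has length at least $mN$. Then $d=6mM$ is polynomial in $m$, and $d^\zeta\ge k$.

If the graph is far from 3-colorable, (iv) excludes every $\rho'$da of size at least $k$.

Suppose it is 3-colorable. By (ii) and Section 4.4, every size up to $mM_0=d/(6N)$ covers. The six permutations of a proper coloring partition all the tests into six runs of length $mM$. By (9), each can be cut into $\lfloor J/6\rfloor$ or $\lceil J/6\rceil$ segments, as we please, of length $j$ or $j+1$. Do this so as to obtain $J$ segments in all.

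Halving a set of size $d$ evenly $\log_2J$ times also gives $J$ cells of size $j$ or $j+1$. The number of each size is determined by $d$, so we can place the segments in these cells. The segments are $\rho$-decomposable by (ii), and all splits above them have correlation at least $\rho$ by (iii). Thus the set of all tests is $\rho$-decomposable.

*(b)* Deciding whether a graph $H$ has a clique of size $\ell$ is W[1]-hard [6]. Apply Section 4 to the complete graph on $\ell$ vertices, with $m=\binom\ell2$, $\varepsilon=1/(9m)$ and $k=\lceil C_0m\rceil$. The labels on each edge are the $t$ ordered pairs of adjacent vertices of $H$. Take

$$M_0=\big\lceil\max\{(tN)^{1/\zeta},\,k^{1/(1-\zeta)}\}\big\rceil.$$

Then $d=mtNM_0$ and $k\le d^{1-\zeta}\le mM_0$. The quantities $k,\mu,N$ depend only on $\ell$, so this is a fixed-parameter reduction.

If $H$ has an $\ell$-clique, every size up to $mM_0$ covers. Conversely, by (iv), a $\rho'$da of size at least $k$ gives an assignment agreeing with a label on more than $m-1$ edges, hence on all of them. Its values form an $\ell$-clique. ∎

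## 7 The Size of the Training Set

Now allow unlimited computation. The learner receives independent examples from an unknown regular law which has a $\rho$da of size $k$. It must output, with probability at least $2/3$, an arrangement of size $k$ which is $\rho'$-decomposable under that law.

**THEOREM 3:** *For all sufficiently large $k$ and all $d\ge16k$, the number of examples necessary and sufficient in the worst case is*

$$\Theta\big(k^{1+\gamma}\log(d/k)\big).$$

At the value $\rho=.1$ used in [9], the exponent of $k$ is about $4.32$.

### 7.1 Sufficiency

Let $p_*=k^{-\gamma}/6$ and let $\xi>0$ be a small constant. There are at most $(ed/k)^k$ arrangements of size at most $k$. By Chernoff's bound, $O(k\log(d/k)/(\xi^2p_*))$ examples ensure, with probability $2/3$, that all of them satisfy

$$|\hat P(B)-P(B)|\le\xi\max\{P(B),p_*\}.$$

If $|A|=k$ and $P(A)\ge p_*/2$, then for every nonempty $B\subset A$ both $P(B)$ and $1-P(B)$ are estimated with relative error at most $2\xi$. By (1), every correlation in any decomposition of $A$ is estimated within $O(\xi)$.

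Output any $A$ of size $k$ with $\hat P(A)\ge p_*$ which is empirically decomposable at level $(\rho+\rho')/2$. For small $\xi$, the promised arrangement qualifies by (2). Any arrangement that qualifies has $P(A)\ge p_*/2$, and is therefore truly $\rho'$-decomposable.

### 7.2 A Law with Fast Decay

For the lower bound we need a law attaining the order of decay in (2).

**LEMMA 3:** *There is a random variable $\Lambda\ge0$ whose Laplace transform $\psi(x)=Ee^{-\Lambda x}$ satisfies $\psi(1)\ge3/4$ and $\psi(x)=O(x^{-\gamma})$, and has the following property. If $P(B)=\frac12\psi(|B|)$ for all nonempty $B\subset U$, then $U$ is $\rho$-decomposable.*

**Proof:** Let $\nu=\rho\ln(1/\rho)$. Choose successively $w_0\in(0,1)$, $r\ge\max\{1,\gamma\}$ and $\lambda>0$ so that

$$3^{-\gamma(1-w_0)}\ge\frac{1+\rho}2,\qquad 3^\gamma w_0^{r-1}\le\nu,\qquad \frac{\gamma\lambda}{1-w_0}\le\frac\nu2,\qquad(1+\lambda)^{-r}\ge\frac34.$$

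Put $\psi(x)=(1+\lambda x^{\gamma/r})^{-r}$. This is a completely monotone function composed with a positive function whose derivative is completely monotone, and $\psi(0)=1$. It is therefore the Laplace transform of a probability law [8, XIII.4].

Consider a balanced split of a set of size $s\ge2$ into sizes $s_1,s_2$, and let $w=(1+\lambda s^{\gamma/r})^{-1}$. On $(0,s]$ we have $-x\psi'(x)/\psi(x)\le\gamma(1-w)$. Since $s_1,s_2\ge s/3$, the quantities in Lemma 1 satisfy

$$\kappa\ge(s_1s_2/s^2)^{\gamma(1-w)/2},\qquad z\le\tfrac12\min\{1,\,3^\gamma w^r\}.$$

If $w\ge w_0$, then $\kappa\ge3^{-\gamma(1-w_0)}\ge(1+\rho)/2$.

If $w<w_0$, then $z\le\nu w/2$. Also $1-w_0<1-w\le\lambda sw$, which gives $\gamma/s\le\nu w/2$. Using $s_1s_2\ge(s^2-1)/4$,

$$\kappa\ge\rho^{1-w}(1-s^{-2})^{\gamma/2}\ge\rho+\nu w-\gamma/s^2\ge\rho+z.$$

In both cases the correlation is at least $\rho$, by Lemma 1. ∎

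### 7.3 Necessity

Let $u=37\ln(1/\rho')/k$. For a set $U$ of tests, define $P_U$ as follows. With probability $1/2$ all tests are off. Otherwise draw $\Lambda$ and turn tests on independently, with probability $e^{-\Lambda}$ inside $U$ and $e^{-\max(\Lambda,u)}$ outside. For large $k$ this law is regular. If $|U|=k$, then $U$ is a $\rho$da of size $k$ by Lemma 3.

We claim that every $\rho'$da $A$ of size $k$ has more than half its tests in $U$. Otherwise

$$P_U(A)\le\tfrac12Ee^{-\max(\Lambda,u)k/2}\le\tfrac12e^{-uk/4}\psi(k/4).$$

For $k\ge24$, each cell $B$ three levels below $A$ has size at most $k/6$, so

$$P_U(B)\ge\tfrac12Ee^{-(\Lambda+u)k/6}\ge\tfrac12e^{-uk/6}\psi(k/4).$$

Lemma 1 gives $P_U(A)\ge(\rho')^3\min_BP_U(B)$. Hence $(\rho')^3\le e^{-uk/12}=(\rho')^{37/12}$, a contradiction.

We finish with a Fano argument. Let $U$ be a uniform set of size $k$, and let $\mathcal E$ be the event that the output has size $k$ and more than half its tests in $U$. With examples from $P_U$, a successful learner makes $\mathcal E$ occur with probability at least $2/3$. With examples from $P_\emptyset$, the output is independent of $U$, so $\mathcal E$ has probability at most

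$$2^k(k/d)^{k/2}\le(k/d)^{k/4}.$$

By the data-processing inequality, the size of the training set $\mathcal L$ satisfies

$$|\mathcal L|\cdot\max_{|U|=k}\mathrm{KL}(P_U\,\|\,P_\emptyset)\ge\frac k6\ln\frac dk-\ln2.$$

Given $\Lambda$, the two laws coincide if $\Lambda\ge u$. Otherwise their likelihood ratio is at most $e^{ku}$. By convexity and Markov's inequality,

$$\mathrm{KL}(P_U\,\|\,P_\emptyset)\le ku\Pr(\Lambda<u)\le e\,ku\,\psi(1/u)=O(k^{-\gamma}).$$

Thus $|\mathcal L|=\Omega(k^{1+\gamma}\log(d/k))$, which completes the proof of Theorem 3. ∎

## 8 Conclusion

Decomposability delivers a real statistical guarantee. The exponent in the likelihood bound of [9] fixes the order of the number of examples needed to find an arrangement, and that number is polynomial in its size. It delivers no comparable guarantee about computation. Large arrangements can be hard to find, and the model classifier can be impossible to approximate by any small monotone detector.

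These are worst-case results with very large constants, and they do not conflict with the success of the method on faces. They show that an explanation of that success must use something beyond correlation and covering, such as the geometry of edges and poses.

Two questions remain. Theorem 1 concerns monotone detectors and sparse noise, and we do not know whether it extends to backgrounds of density $1/2$. Also, Theorem 2 gives evidence against a fixed-parameter search, but does not determine whether the exponent in the $d^{O(k)}$ cost of exhaustive search must be linear in $k$.
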